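# Stochastic Structural Topology Optimization: Sharp Conditions for Simultaneous Penalization and Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the penalty and discretization scheme of Evgrafov and Patriksson for trusses with cables, unilateral contact and bounded random data. Their theorem on stress constrained weight minimization assumes a Lipschitz property of the forces, and the lower design bound $\varepsilon$ is reduced only after the discretization has converged. We prove convergence of global minimizers when $\varepsilon$, the penalty parameter $\mu$ and the weakly convergent probability measures vary together, without the Lipschitz assumption. For fixed geometry and a ground structure that carries the loads, it suffices that $\mu\to\infty$ and $\mu(\varepsilon+\delta)\to0$, where $\delta$ is the root mean square distance of the scenarios used from the support of the true measure. For random geometry we obtain a coupling condition involving a condition number, assuming tightness of that number and a uniform error bound for the ground structure. On a five-member structure, for a broad class of discretizations, these coupling conditions are also necessary. Under the same error bound, compliance minimization needs no coupling, which answers a question of Evgrafov and Patriksson. The error in its optimal value is linear in $\varepsilon$ and in a Wasserstein distance.

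**Key words** Bilevel programming – stochastic programming – stress constraints – penalty function – discretization – singular topologies

## 1 Introduction and notation

This paper concerns the approximation of two stochastic truss problems: minimizing the expected compliance for a given volume, and minimizing the weight under almost sure stress constraints. Members may vanish, cables may go slack, and nodes may touch rigid obstacles. Both problems are stochastic bilevel programs. They were analyzed by Christiansen et al. (2001) and Patriksson and Petersson (2002) for discrete measures, and by Evgrafov et al. (2003) for general ones.

Evgrafov and Patriksson (2003a), cited below as EP, solve them in stages. The volumes are bounded below by $\varepsilon>0$, the stress constraints are replaced by a penalty with parameter $\mu$, and the measure is then discretized. Their Theorem 2.4 gives convergence as $\mu\to\infty$ and $\varepsilon\mu\to0$. It requires a strictly positive feasible design and a Lipschitz property of the forces, which was available only without unilateral constraints or for discrete measures. Their discretization theorems keep $\varepsilon$ and the geometry fixed. They ask whether the limits can be taken together for compliance minimization, and observe that for weight minimization this may fail.

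The weight problem is indeed unstable under changes of the measure. Evgrafov and Patriksson (2003b) therefore introduce a stable relaxation, perturb and discretize it, and let the relaxation vanish in a further limit. Cromvik and Patriksson (2010) prove robustness for stochastic programs with a regular lower level problem. Geiersbach and Milz (2025) let a penalty parameter and a sample size grow together, for a constraint function that is continuous in the decision and over a fixed decision set. These last two settings do not cover vanishing members combined with a moving lower bound.

Our main result, Theorem 3.2, gives conditions under which all three limits can be taken together in the weight problem, with the penalty function of EP unchanged. It needs neither the Lipschitz assumption nor a positive feasible design, and it allows random geometry. Its coupling condition is sharp: Proposition 4.1 exhibits a structure on which it is necessary and sufficient. That structure also shows that Theorem 2.4 of EP becomes false if the Lipschitz assumption is simply deleted. Theorem 3.1 answers the question on compliance, with an optimal rate. All convergence statements concern global minimizers.

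The rest of this section fixes the model. Section 2 treats penalization with the exact measure. Section 3 states the results on simultaneous discretization, which are proved in the appendix. Section 4 contains the examples that establish sharpness.

### 1.1 Mechanical equilibrium

The structure has $m$ degrees of freedom. Bars and cables, together called *members*, are numbered $1,\dots,n$, and contacts are numbered $n+1,\dots,N$. We use the following variables:

- $x_i\ge0$ is the volume of member $i$;
- $z_i$ is the tensile force times the length if $i\le n$, and the contact force if $i>n$.

Let $K=\{z\in\mathbb R^N\mid z_i\ge0\text{ for cables and contacts}\}$. A *scenario* $\xi=(A,f,d,g)$ consists of the equilibrium matrix $A\in\mathbb R^{m\times N}$ with columns $a_i$, the load $f$, the reciprocal Young's moduli $d_i>0$, and the vector $g$ of slacks and gaps. In the notation of EP the columns are $\mathsf B_i^T$, $\gamma_j/L_j$ and those of $\mathsf C_1^T$, and the corresponding entries of $g$ are $0$, $(\mathbf g_2)_j/L_j$ and those of $\mathbf g_1$. As there, the contact columns are orthonormal.

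Throughout, scenarios belong to a compact set $\Xi$, and $\mathrm P$ is their law. We speak of *fixed geometry* if $A$ is constant on $\Xi$. The upper design bound $\bar x$ is finite and positive, $t_0=\min\{1,\bar x_1,\dots,\bar x_n\}$, and all designs lie in $X=[0,\bar x+\mathbf 1]$. Euclidean norms are denoted by $|\cdot|$. The letter $C$ stands for positive constants that depend on $\Xi$ and the deterministic problem data, but not on designs, scenarios or measures unless we say so.

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put

$$
\|z\|_x^2=\sum_{i\le n}\frac{z_i^2}{x_i},\qquad 
\mathscr E(x,z,\xi)=\sum_{i\le n}\frac{d_iz_i^2}{2x_i}+g\cdot z,\qquad 
Z(\xi)=\{z\in K\mid Az=f\}.
$$

The equilibrium problem is $c(x,\xi)=\inf_{z\in Z(\xi)}\mathscr E(x,z,\xi)$. On $Z(\xi)$ the contact forces are affine functions of the member forces. Hence

$$
|z|^2\le C(1+\|z\|_x^2),\qquad \mathscr E(x,z,\xi)\ge C^{-1}\|z\|_x^2-C\qquad(z\in Z(\xi)).\tag{1.1}
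$$

Since $\mathscr E$ is jointly lower semicontinuous (l.s.c.), so is $c$. If $c(x,\xi)<\infty$, there is a unique minimizer $z(x,\xi)$. For $y>0$ and $v\in Z(\xi)$, strong convexity gives

$$
\|v-z(y,\xi)\|_y^2\le C\,[\mathscr E(y,v,\xi)-c(y,\xi)].\tag{1.2}
$$

### 1.2 Stochastic minimum compliance problem

Let $\mathscr D$ be the set of $x\in[0,\bar x]$ that satisfy given positive limits on the total bar volume and the total cable volume. Fix $\varepsilon_0>0$ with $x^0:=\varepsilon_0\mathbf 1\in\mathscr D$. For a probability measure $\mathrm Q$ on $\Xi$ and $0\le\varepsilon\le\varepsilon_0$, put

$$
V(\varepsilon,\mathrm Q)=\min\Big\{\int c(x,\xi)\,\mathrm Q(d\xi)\ \Big|\ x\in\mathscr D,\ x\ge\varepsilon\mathbf 1\Big\}.
$$

The topology problem $(\mathscr P_1)$ is the case $\varepsilon=0$, $\mathrm Q=\mathrm P$.

### 1.3 Stochastic stress constrained weight minimization problem

Let $w(x)=\sum_i\rho_ix_i$ be the weight, with densities $\rho_i>0$, and let $\bar\sigma_i>0$ be the stress limits. The penalty function of EP, evaluated at equilibrium, is

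$$
\Gamma(x,\xi)=\sum_{i\le n}\frac{[\,|z_i(x,\xi)|-\bar\sigma_ix_i\,]_+^2}{x_i},
$$

with $\Gamma=\infty$ if $c(x,\xi)=\infty$. When it is finite,

$$
\Gamma(x,\xi)\le\|z(x,\xi)\|_x^2\le2\Gamma(x,\xi)+C.\tag{1.3}
$$

We call $x$ *safe* at $\xi$ if $\Gamma(x,\xi)=0$. The problem $(\mathscr P_2)$ is to minimize $w$ over the designs $x\in[0,\bar x]$ that are safe $\mathrm P$-a.s. We assume that such a design exists, and denote the optimal value by $w^*$.

## 2 Penalization

At a singular optimum, the stresses in the vanishing members do not approach the admissible range. Cheng and Guo (1997) deal with this by relaxing the stress constraints, and Petersson (2001) proved convergence of their method. EP use instead the problem

$$
W(\varepsilon,\mu,\mathrm Q)=\min\Big\{w(x)+\mu\int\Gamma(x,\xi)\,\mathrm Q(d\xi)\ \Big|\ \varepsilon\mathbf 1\le x\le\bar x+\varepsilon\mathbf 1\Big\},\qquad0<\varepsilon\le t_0,
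$$

with $\mathrm Q=\mathrm P$. They require the following at every feasible design $x$.

**Assumption 1** For each $\Phi>0$ there is $\tau\in L_2(\mathrm P)$ such that $|z(x+\varepsilon\Phi,\xi)-z(x,\xi)|\le\varepsilon\tau(\xi)$ almost surely, for all small $\varepsilon>0$.

We shall work with the condition number

$$
\chi(A)=\max\big\{1,\ \max_J1/s_{\min}(A_J)\big\},
$$

where $A_J$ runs over the submatrices formed by linearly independent columns and $s_{\min}$ is the least singular value. We also write $\chi(\xi)$. This function is finite and l.s.c., and deleting columns does not increase it.

The first lemma is classical. Part (a) is the bound of Hoffman (1952). The sign-conformal argument is that of the proximity theorems for separable convex programs; see Hochbaum and Shanthikumar (1990) and Ekbatani et al. (2021).

**Lemma 2.1** *(a) Let $A$ be any matrix and $K$ any cone defined by sign constraints on some of the coordinates. If $Z=\{z\in K\mid Az=f\}$ is nonempty, then $\operatorname{dist}(v,Z)\le\chi(A)|Av-f|$ for all $v\in K$.*

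*(b) Let $z,z'$ be the equilibria for loads $f,f'$ and the same $x,A,d,g$. Then $|z-z'|\le\chi(A)|f-f'|$.*

*Proof* Write $k\sqsubseteq b$ if every $k_i$ lies between $0$ and $b_i$. We claim that $|b|\le\chi(A)|Ab|$ if no nonzero $k\in\ker A$ satisfies $k\sqsubseteq b$. Consider the vectors $v$ with $Av=Ab$ that have the same weak signs as $b$ and vanish where $b$ does. This polyhedron has no recession direction, so $b$ is a convex combination of its vertices. Each vertex is supported on independent columns, and so has norm at most $\chi(A)|Ab|$. This proves the claim.

For (a), let $z$ be the point of $Z$ nearest to $v$. If $0\ne k\in\ker A$ and $k\sqsubseteq z-v$, then $z-k$ is a nearer point of $Z$. So the claim applies to $z-v$.

For (b), let $k\in\ker A$ and $k\sqsubseteq z'-z$. Then $z+k$ and $z'-k$ are admissible for $f$ and $f'$, respectively. The energy is a sum of convex functions of single coordinates, so $\mathscr E(z+k)+\mathscr E(z'-k)\le\mathscr E(z)+\mathscr E(z')$. Uniqueness gives $k=0$, and the claim applies to $z'-z$. ∎

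Let $z=z(x,\xi)$. We call $\sigma\in\mathbb R^n$ a *compatible stress* if $z_i=x_i\sigma_i$ for all members and

$$
\pi\cdot(v-z)\ge0\quad\text{for all }v\in Z(\xi),\qquad\text{where }\pi=g+(d_1\sigma_1,\dots,d_n\sigma_n,0,\dots,0).\tag{2.1}
$$

For $x>0$, this is the optimality condition, with $\sigma_i=z_i/x_i$. In general, $\sigma$ also assigns stresses to the absent members.

**Lemma 2.2** *If $x$ is safe at $\xi$, there is a compatible stress with $|\sigma|\le C\chi(\xi)$.*

*Proof* For present members put $\sigma_i=z_i/x_i$. This defines $\pi_i$ on the set $I$ of present members and contacts, and $|\pi_I|\le C$ by safety. The Karush–Kuhn–Tucker conditions provide a displacement $u$ such that

$$
a_i\cdot u\le\pi_i,\quad\text{with equality if $i$ is a bar or }z_i>0,\tag{2.2}
$$

for all $i\in I$. Choose the solution of least norm. It lies in the span of the columns whose constraints are active. Thus either $u=0$, or $u\in\operatorname{range}A_J$ and $A_J^Tu=\pi_J$ for an independent set $J\subset I$. In both cases $|u|\le C\chi(\xi)$.

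Put $\sigma_i=(a_i\cdot u-g_i)/d_i$ for absent bars and $\sigma_i=[a_i\cdot u-g_i]_+/d_i$ for absent cables. Then (2.2) holds for all $i$. For $v\in Z(\xi)$ we obtain $\pi\cdot(v-z)=(\pi-A^Tu)\cdot v\ge0$. ∎

The next lemma extends the closedness results of Petersson (2001) and Evgrafov et al. (2003) to varying scenarios.

**Lemma 2.3** *Let $(x_k,\xi_k)\to(x,\xi)$ in $X\times\Xi$, and suppose that $\chi(\xi_k)$ and $\Gamma(x_k,\xi_k)$ are bounded. Then $c(x,\xi)<\infty$, $z(x_k,\xi_k)\to z(x,\xi)$, and $\Gamma(x,\xi)\le\liminf_k\Gamma(x_k,\xi_k)$.*

*Proof* Put $z_k=z(x_k,\xi_k)$. By (1.1) and (1.3), $|z_k|$ and $\|z_k\|_{x_k}$ are bounded. Consider a subsequence with $z_k\to z$. Then $z\in Z(\xi)$, and $z$ vanishes on $O=\{i\le n\mid x_i=0\}$.

Let $v\in Z(\xi)$ vanish on $O$. Apply Lemma 2.1(a) to $A_k$ with the columns in $O$ deleted, and to the load $f_k-\sum_{i\in O}a_{k,i}z_{k,i}$. This system is solved by the remaining coordinates of $z_k$, and the residual of $v$ in it tends to zero. We obtain $v_k\in Z(\xi_k)$ that agree with $z_k$ on $O$ and converge to $v$.

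In the inequality $\mathscr E(x_k,z_k,\xi_k)\le\mathscr E(x_k,v_k,\xi_k)$, the terms indexed by $O$ cancel and the others converge. Hence $\mathscr E(x,z,\xi)\le\mathscr E(x,v,\xi)$, so $z=z(x,\xi)$ and the whole sequence converges. The last assertion follows by discarding the terms of $\Gamma$ indexed by $O$. ∎

Thus the sets $\{\chi\le M,\ \Gamma\le M'\}\subset X\times\Xi$ are closed, and $z$ is continuous on them. In particular, $\Gamma$ is Borel measurable and l.s.c. in $x$. By Fatou's lemma and compactness, $(\mathscr P_2)$ has an optimal solution, and so has every penalized problem with a finite value.

To compare different scenarios we use an error bound for the ground structure.

**(R)** There is $\eta$ such that, for all $\xi\in\Xi$, the set $Z(\xi)$ is nonempty and $\operatorname{dist}(v,Z(\xi))\le\eta|Av-f|$ for all $v\in K$.

For fixed geometry, Lemma 2.1(a) shows that (R) only asks that the ground structure carry each load occurring in $\Xi$. For random geometry it holds, for example, if the ground structure carries every unit load with uniformly bounded forces. When (R) is assumed, $C$ may depend on $\eta$.

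The following estimate replaces Assumption 1.

**Lemma 2.4** *Let $x\in[0,\bar x]$ be safe at $\xi$, let $0<t\le t_0$, and put $y_i=\max\{x_i,t\}$. Then*

$$
\Gamma(y,\xi')\le C\Big[\min\{1,t\chi(\xi)^2\}+\frac{|\xi-\xi'|^2}{t}\Big]
$$

*for $\xi'=\xi$. Under* (R) *the inequality holds for every $\xi'\in\Xi$.*

*Proof* Write $z=z(x,\xi)$, $h=|\xi-\xi'|$ and $\chi=\chi(\xi)$. By safety, $|z_i|\le\bar\sigma_ix_i\le\bar\sigma_iy_i$ for all members, so $|z|$, $\|z\|_x$ and $|c(x,\xi)|$ are at most $C$.

Choose $v\in Z(\xi')$ with $|v-z|\le Ch$, using (R) if $h>0$. Then $\|v-z\|_y^2\le Ch^2/t$. Expanding the energy around $z$, and using $|z_i|/y_i\le\bar\sigma_i$ and $y\ge x$, gives

$$
\mathscr E(y,v,\xi')\le c(x,\xi)+C(h+h^2/t).\tag{2.3}
$$

Put $z'=z(y,\xi')$. By (1.1), (1.3) and (2.3),

$$
\Gamma(y,\xi')\le\|z'\|_y^2\le C(1+h^2/t).
$$

This proves the lemma if $h^2\ge t$ or $t\chi^2\ge1$.

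In the remaining case, $\|z'\|_y$ and $|z'|$ are at most $C$. Therefore

$$
\mathscr E(y,z',\xi')\ge\mathscr E(y,z',\xi)-Ch,\qquad\operatorname{dist}(z',Z(\xi))\le Ch,
$$

again using (R) only if $h>0$. Take $\sigma$ from Lemma 2.2. We have $(z_i')^2/(2y_i)\ge\sigma_iz_i'-y_i\sigma_i^2/2$ and $c(x,\xi)=\pi\cdot z-\frac12\sum_id_ix_i\sigma_i^2$. Together with (2.1) and $|\pi|\le C\chi$, these give

$$
\mathscr E(y,z',\xi)\ge c(x,\xi)+\pi\cdot(z'-z)-\tfrac12\sum_{i\le n}d_i(y_i-x_i)\sigma_i^2\ge c(x,\xi)-C\chi h-Ct\chi^2 .
$$

Now (1.2), (2.3) and $h\le\chi h\le t\chi^2+h^2/t$ yield $\|v-z'\|_y^2\le C(t\chi^2+h^2/t)$. Finally, $|z_i|\le\bar\sigma_iy_i$ implies

$$
\Gamma(y,\xi')\le\|z'-z\|_y^2\le2\|z'-v\|_y^2+2\|v-z\|_y^2\le C(t\chi^2+h^2/t).\qquad∎
$$

The same tools verify Assumption 1 itself, with unilateral constraints and a general measure.

**Proposition 2.5** *Let $x$ be safe at $\xi$, and let $y\in X$ be positive with $y\ge x$. Then*

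$$
|z(y,\xi)-z(x,\xi)|\le C\chi(\xi)^2\max_i(y_i-x_i).
$$

*Hence Assumption 1 holds at every feasible design if $\chi\in L_4(\mathrm P)$, and in particular for fixed geometry.*

*Proof* Put $z=z(x,\xi)$, $z'=z(y,\xi)$, $\sigma_i'=z_i'/y_i$ and $t=\max_i(y_i-x_i)$. Take $\sigma$ from Lemma 2.2. Adding the inequalities (2.1) for the two designs, each tested with the other equilibrium, gives

$$
\sum_id_i(y_i-x_i)(\sigma_i-\sigma_i')\sigma_i'\ge\sum_id_ix_i(\sigma_i-\sigma_i')^2\ge0.
$$

By the Cauchy–Schwarz inequality, $\sum_id_i(y_i-x_i)(\sigma_i')^2\le\sum_id_i(y_i-x_i)\sigma_i^2\le Ct\chi^2$. Define $b\in K$ by $b_i=(y_i-x_i)\sigma_i'$ on members and $b_i=0$ on contacts. Then $|b|\le Ct\chi$.

The vector $z''=z'-b$ belongs to $K$ and has member forces $x_i\sigma_i'$. If $v\in K$ and $Av=Az''$, then $v+b\in Z(\xi)$. So (2.1) for $y$ gives $\pi'\cdot(v-z'')\ge0$, where $\pi'$ corresponds to $\sigma'$. By convexity, $z''$ is the equilibrium of the design $x$ under the load $f-Ab$. Lemma 2.1(b) gives $|z'-z|\le|b|+\chi|Ab|\le Ct\chi^2$. ∎

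We can now prove convergence for the exact measure.

**Theorem 2.6** *Let $\mu(\varepsilon)\to\infty$ as $\varepsilon\to0$, and suppose that one of the following holds:*

*(a) $\mu(\varepsilon)\int\min\{1,\varepsilon\chi^2\}\,d\mathrm P\to0$;*

*(b) $\varepsilon\mu(\varepsilon)\to0$, and Assumption 1 holds at one optimal design.*

*Then the penalized problems have optimal designs $x_\varepsilon$, and $W(\varepsilon,\mu(\varepsilon),\mathrm P)\to w^*$. If $\varepsilon_k\to0$ and $x_{\varepsilon_k}\to x$, then $x$ solves $(\mathscr P_2)$ and $z(x_{\varepsilon_k},\cdot)\to z(x,\cdot)$ in $L_2(\mathrm P)$.*

*Proof* Let $x^*$ be optimal, and in case (b) let it be the design in the hypothesis. Lemma 2.4 with $t=\varepsilon$ gives an admissible design of finite cost, so optimal designs exist. In case (a) this cost tends to $w^*$. In case (b) take $y=x^*+\varepsilon\mathbf 1$, for which $\Gamma(y,\cdot)\le\|z(y,\cdot)-z(x^*,\cdot)\|_y^2\le\varepsilon\tau^2$. In both cases $\limsup W\le w^*$, and hence $\int\Gamma(x_\varepsilon,\cdot)\,d\mathrm P\to0$.

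Let $x_{\varepsilon_k}\to x$. Every subsequence has a further subsequence along which $\Gamma(x_{\varepsilon_k},\cdot)\to0$ almost surely. By Lemma 2.3, $x$ is feasible and the forces converge almost surely along it. Their squares are uniformly integrable, because $|z|^2\le C(1+\Gamma)$. This gives convergence in $L_2(\mathrm P)$. Finally, $w^*\le w(x)\le\liminf_kW(\varepsilon_k,\mu(\varepsilon_k),\mathrm P)$, and compactness of $X$ completes the proof. ∎

In case (b), convergence of the values and designs uses Lemma 2.3 only for one scenario at a time. It therefore needs no uniform bounds on the data. In case (a), the integral tends to zero by dominated convergence, so a suitable $\mu(\varepsilon)$ always exists. If $\chi^{2\beta}$ is integrable for some $\beta\in(0,1]$, then $\varepsilon^\beta\mu(\varepsilon)\to0$ implies (a), since $\min\{1,s\}\le s^\beta$. For fixed geometry one may take $\beta=1$.

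### 2.1 Examples

**Example 2.7 (Random node positions)** Let the node positions depend affinely on a random vector with a bounded density on a cube. Suppose that member lengths stay away from zero and that the contact normals are fixed. After multiplying each member column by the squared length of the member, $A$ is affine in the random vector. Its minors are then polynomials of degree at most $m$.

A nonzero polynomial $\Pi$ of degree at most $m$ on a cube satisfies $\operatorname{meas}\{|\Pi|\le s\}\le C_\Pi s^{1/m}$ (Brudnyi and Ganzburg 1973). Cramer's rule gives $\mathrm P(\chi>M)=O(M^{-1/m})$. So $\chi^{2\beta}$ is integrable for every $\beta<1/(2m)$, and the scheme converges whenever $\mu\to\infty$ and $\varepsilon^\beta\mu\to0$ for such a $\beta$.

**Example 2.8 (A weighted penalty)** The problem $(\mathscr P_2)$ does not change when $\mathrm P$ is replaced by the equivalent probability measure proportional to $\chi^{-2}\mathrm P$. For that measure $\chi^2$ is integrable. Consequently, with the penalty term $\mu\int\chi^{-2}\Gamma\,d\mathrm P$, the original conditions $\mu\to\infty$ and $\varepsilon\mu\to0$ suffice for every law $\mathrm P$ on $\Xi$.

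## 3 Discretization

EP discretize by the mechanical quadratures of Vainikko (1971), with $\varepsilon$ fixed. We allow arbitrary probability measures $\mathrm P_k$ on $\Xi$, and let $\varepsilon_k\in(0,t_0]$ and $\mu_k$ vary with them. General lower estimates for expectations under varying measures are given by Feinberg et al. (2022). Tian and Royset (2025) couple penalty parameters to probability metrics in Rockafellian relaxations. Here the main issue is the upper estimate, which has to be attained by designs with no vanishing members.

We consider the following conditions:

**(Q1)** $\mathrm P_k\to\mathrm P$ weakly;

**(Q2)** $\lim_{M\to\infty}\limsup_{k\to\infty}\mathrm P_k(\chi>M)=0$.

The quadratures of EP satisfy (Q1) for bounded data that are continuous almost everywhere. Condition (Q2) is automatic for fixed geometry. We write $\mathcal W_s$ for the Wasserstein distance of order $s$; on the compact set $\Xi$ it metrizes weak convergence.

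**Theorem 3.1** *Suppose that* (R) *holds. For all probability measures $\mathrm Q,\mathrm Q'$ on $\Xi$ and all $\varepsilon\in[0,\varepsilon_0]$,*

$$
|V(\varepsilon,\mathrm Q')-V(0,\mathrm Q)|\le C\,[\varepsilon+\mathcal W_4(\mathrm Q,\mathrm Q')].
$$

*For fixed geometry, $\mathcal W_4$ can be replaced by $\mathcal W_2$. If* (Q1) *holds and $\varepsilon_k\to0$, at any relative speeds, then every limit point of optimal designs for $V(\varepsilon_k,\mathrm P_k)$ solves $(\mathscr P_1)$.*

EP assume fixed geometry and solvability of the equilibrium problem at all quadrature points. Since the cone $AK$ is closed, (R) then holds on the closure of the set of scenarios used. Theorem 3.1 thus answers their question affirmatively.

For the weight problem, let $S$ be the union over $M\in\mathbb N$ of the supports of the restrictions of $\mathrm P$ to $\{\chi\le M\}$. Then $\mathrm P(S)=1$, and $S=\operatorname{supp}\mathrm P$ for fixed geometry. Define

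$$
\Delta_t(\xi')=\inf_{\xi\in S}\Big[\min\{1,t\chi(\xi)^2\}+\frac{|\xi-\xi'|^2}{t}\Big],\qquad 
r_k=\inf_{\varepsilon_k\le t\le t_0}\int\Delta_t\,d\mathrm P_k .
$$

Here $t$ is the volume given to the absent members. The first term is the penalty caused by their presence. The second is the penalty caused by scenarios outside $S$, which they may have to carry. The function $\Delta_t$ is continuous, and $\Delta_t\ge t$.

**Theorem 3.2** *Suppose that* (Q1) *and* (Q2) *hold, that $\mu_k\to\infty$, and that one of the following is satisfied:*

*(a)* (R) *holds and $\mu_kr_k\to0$;*

*(b) $\mathrm P_k(S)=1$ for all $k$, and $\mu_k\int\min\{1,\varepsilon_k\chi^2\}\,d\mathrm P_k\to0$.*

*Then the problems $W(\varepsilon_k,\mu_k,\mathrm P_k)$ have optimal designs $x_k$, their optimal values converge to $w^*$, and every limit point $x$ of $\{x_k\}$ solves $(\mathscr P_2)$. Along a subsequence with $x_k\to x$, the law of $(\xi,z(x_k,\xi))$ under $\mathrm P_k$ converges weakly to that of $(\xi,z(x,\xi))$ under $\mathrm P$.*

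**Corollary 3.3** *Let $\mu_k\to\infty$. The conclusions of Theorem 3.2 hold in each of the following cases.*

*(i) The geometry is fixed, $Z(\xi)\ne\emptyset$ on $\Xi$,* (Q1) *holds, and*

$$
\mu_k(\varepsilon_k+\delta_k)\to0,\qquad\text{where }\ \delta_k^2=\int\operatorname{dist}(\xi,\operatorname{supp}\mathrm P)^2\,\mathrm P_k(d\xi).
$$

*(ii) $\mathrm P_k$ is the empirical measure of the first $k$ terms of an independent sample from $\mathrm P$, and for some $\beta\in(0,1]$ the function $\chi^{2\beta}$ is integrable and $\mu_k\varepsilon_k^\beta\to0$. In this case the conclusions hold with probability one.*

EP work on a sample space in which every ball has positive probability. If the data are continuous there, every quadrature point yields a scenario in $\operatorname{supp}\mathrm P$, so $\delta_k=0$. Their conditions $\mu\to\infty$ and $\varepsilon\mu\to0$ then suffice, however slowly the quadrature is refined. Likewise, (ii) imposes no relation between the sample size and the other parameters.

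## 4 Examples of sharpness

### 4.1 Weight minimization

Consider one free node in space, held by two bars ($i=1,2$) and three cables ($i=3,4,5$), with

$$
A=\begin{pmatrix}1&2&0&0&0\\ \theta&-\theta&1&1&-1\\0&0&1&-1&0\end{pmatrix},\qquad 
f=\begin{pmatrix}3\\0\\ \varphi\end{pmatrix},\qquad0\le\theta\le\tfrac1{12},\quad|\varphi|\le1.
$$

These columns are realized by placing the node at the origin and anchoring member $i$ at $-a_i/|a_i|^2$. Take $d_i=\bar\sigma_i=1$, $g=0$, a common density $\rho$, and $\bar x=(12,1,12,12,12)$. We identify a scenario with $(\theta,\varphi)$, and record four facts.

1. Bar 1 and the cables carry every unit load with bounded forces, so (R) holds.
2. Every minor of $A$ is an integer or an integer multiple of $\theta$. By Cramer's rule, $\chi\le C/\theta$ for $\theta>0$.
3. The design $\bar x$ is safe in every scenario. Indeed, $(3,0,[\varphi]_+,[-\varphi]_+,3\theta+|\varphi|)\in Z(\xi)$ has squared norm less than $12$. Thus $\|z(\bar x,\xi)\|_{\bar x}\le1$, and $z_i^2\le\bar x_i\le\bar x_i^2$.
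4. A safe design in $[0,\bar x]$ satisfies $x_1+2x_2\ge3$ and $x_2\le1$. Its weight is therefore greater than $2\rho$, unless it equals $x^*=(1,1,0,0,0)$. The design $x^*$ is safe when $\theta>0$ and $\varphi=0$, since its only admissible force vector is then $(1,1,0,0,0)$.

Let $\nu$ be any probability measure on $(0,1/12]$, and let $\mathrm P$ be the law of $(\theta,0)$ with $\theta\sim\nu$. Then $x^*$ is the unique optimal design.

**Proposition 4.1** *Let $\varepsilon_k\to0$ and $\mu_k\to\infty$, and let* (Q1) *hold. Suppose that under each $\mathrm P_k$ we have $\theta\in\operatorname{supp}\nu\setminus\{0\}$ almost surely, and that $\varphi$ has a symmetric law. Put*

$$
R_k=\inf_{\varepsilon_k\le t\le1}\int\Big[\min\{1,t/\theta^2\}+\frac{\varphi^2}{t}\Big]\,d\mathrm P_k .
$$

*The following are equivalent:*

*(i) $W(\varepsilon_k,\mu_k,\mathrm P_k)\to w^*$; (ii) $\mu_kr_k\to0$; (iii) $\mu_kR_k\to0$.*

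*If they fail, then for all sufficiently small $\rho$ every sequence of optimal designs has a limit point other than $x^*$. If $\limsup_k\mu_kR_k=\infty$, this is so for every $\rho$.*

*Proof* Fact 2 and the portmanteau theorem give (Q2). Moreover, $(\theta,0)\in S$ for positive $\theta\in\operatorname{supp}\nu$, so $r_k\le CR_k$. Hence (iii) implies (ii), and (ii) implies (i) by Theorem 3.2.

For the converse, let $y\ge\varepsilon_k\mathbf 1$ satisfy $\max_i|y_i-x_i^*|\le1/50$, and put $t=\min\{y_3,y_4\}$. For a scenario with $\theta>0$, write $z=z(y,\xi)$ and $\sigma_i=z_i/y_i$. The vector $(-2,1,\frac32\theta,\frac32\theta,0)$ belongs to $K\cap\ker A$, so (2.1) gives

$$
\tfrac32\theta(\sigma_3+\sigma_4)\ge2\sigma_1-\sigma_2.
$$

If $\sigma_2\ge1.02$, then $\Gamma\ge0.98/2500$. Otherwise $z_1=3-2z_2$ gives $\sigma_1\ge0.9$, so $2\sigma_1-\sigma_2\ge3/4$. Then $\max\{\sigma_3,\sigma_4\}\ge1/(4\theta)\ge1+1/(6\theta)$, and $\Gamma\ge t/(36\theta^2)$. In both cases

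$$
t\le\min\{1,t/\theta^2\}\le C\,\Gamma(y,\xi).\tag{4.1}
$$

The equation $z_3-z_4=\varphi$ gives $z_3\ge[\varphi]_+$ and $z_4\ge[-\varphi]_+$. The thinner of these two cables satisfies $z_i^2/t\le2\Gamma+2t$. By the symmetry of $\varphi$,

$$
\int\frac{\varphi^2}{t}\,d\mathrm P_k\le4\int\Gamma(y,\cdot)\,d\mathrm P_k+4t.
$$

Combining this with (4.1), we obtain an absolute constant $C_0$ such that

$$
R_k\le C_0\int\Gamma(y,\cdot)\,d\mathrm P_k.\tag{4.2}
$$

Let $x_k$ be optimal. By fact 3, $\mu_k\int\Gamma(x_k,\cdot)\,d\mathrm P_k\le w(\bar x)=49\rho$, so all limit points are feasible by Lemma A.1. If (i) holds, they have weight at most $w^*$, and hence $x_k\to x^*$. Then $w(x_k)\to w^*$, the penalty term tends to zero, and (4.2) gives (iii).

Finally, $x_k\to x^*$ and (4.2) imply $\limsup_k\mu_kR_k\le49C_0\rho$. Since $R_k$ does not depend on $\rho$, the last two assertions follow. ∎

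**Example 4.2 (Assumption 1 cannot simply be deleted)** Let $\nu$ be uniform and $\mathrm P_k=\mathrm P$. Then $R_k$ is of exact order $\sqrt{\varepsilon_k}$. All hypotheses of Theorem 2.4 of EP other than Assumption 1 hold. Yet with $\mu=\varepsilon^{-0.8}$, the choice made in their computations, the optimal designs do not converge to $x^*$.

In fact, no function $\mu(\varepsilon)\to\infty$ works for all laws. Choose $\varepsilon_j\downarrow0$ with $\varepsilon_1\le1/144$ and $\mu(\varepsilon_j)\ge4^j$. Let $\nu$ give mass $2^{-j}$ to $\sqrt{\varepsilon_j}$, for $j\ge1$. Then $\mu(\varepsilon_j)R_j\ge2^j$.

**Example 4.3 (Fixed geometry)** Let $\nu$ be concentrated at $1/12$. Then $\delta_k^2=\int\varphi^2\,d\mathrm P_k$, and $R_k$ is of exact order $\varepsilon_k+\delta_k$. The condition $\mu_k(\varepsilon_k+\delta_k)\to0$ of Corollary 3.3(i) is therefore necessary for convergence of the optimal values.

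**Example 4.4 (Condition (Q2) cannot be dropped)** Let $\mathrm P$ be concentrated at $(0,0)$ and $\mathrm P_k$ at $(k^{-2},0)$, for $k\ge4$. Take $\mu_k=k$ and $\varepsilon_k=k^{-6}$. The choice $t=k^{-2}$ shows that $\mu_kr_k\to0$. Lemma 2.4, applied to $x^*$ at $(k^{-2},0)$, gives $W(\varepsilon_k,\mu_k,\mathrm P_k)\le2\rho+O(1/k)$. At $(0,0)$, however, $x^*$ has $z_2=6/5$ and is not safe. By fact 4, $w^*>2\rho$.

### 4.2 Compliance minimization

Take three plane bars with columns $(1,\theta)$, $(1,-\theta)$ and $(0,1)$, where $0\le\theta\le1$. Let $d_i=\bar x_i=1$ and $g=0$, and let the volume limit be $1$. The load is one of the unit vectors $e_1,e_2$, and (R) holds.

Let $\mathrm Q$ be concentrated at $(\theta,f)=(0,e_1)$. Let $\mathrm Q_\theta$ be obtained from it by moving mass $p$ to $(\theta,e_2)$. Direct minimization gives

$$
V(\varepsilon,\mathrm Q)=\frac1{2(1-\varepsilon)},\qquad V(0,\mathrm Q_0)=\frac12+\sqrt{p(1-p)}.
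$$

Since $\mathcal W_s(\mathrm Q,\mathrm Q_0)=\sqrt2\,p^{1/s}$, both terms in the bound for fixed geometry have the correct order, and $\mathcal W_2$ cannot be replaced by $\mathcal W_s$ with $s<2$.

For $\theta=p^{1/4}$, the design $(\frac12,\frac12,0)$ gives $V(0,\mathrm Q_\theta)\le\frac12+\frac12\sqrt p$. On the other hand, $\mathcal W_s(\mathrm Q_0,\mathrm Q_\theta)\le\sqrt2\,p^{1/4+1/s}$. Letting $p\to0$ shows that for random geometry $\mathcal W_4$ cannot be replaced by $\mathcal W_s$ with $s<4$.

## 5 Concluding remarks and further research

For fixed geometry, the penalty method needs no regularity assumption on the design-to-force mapping. Discretization restricts the growth of the penalty parameter only through scenarios that lie outside the support of the true measure. For random geometry, nearly degenerate configurations impose a further restriction.

The coupling conditions are sharp over the class of structures considered, but a particular structure may converge under weaker ones. Also, $\chi$ is expensive to compute in general. This matters for the weighted penalty of Example 2.8, but not for fixed geometry or for Example 2.7.

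We have not obtained a rate of convergence for the weight problem. Nor have we treated stationary points, which are what local algorithms compute. It would be useful to combine the simultaneous limit with the analysis of stationary sequences by Evgrafov and Patriksson (2005).

## A Proofs of simultaneous convergence

### A.1 Auxiliary results

**Lemma A.1** *Suppose that* (Q1) *and* (Q2) *hold, that $x_k\to x$ in $X$, and that $\int\Gamma(x_k,\cdot)\,d\mathrm P_k\to0$. Then $x$ is safe $\mathrm P$-a.s., and the law of $(\xi,z(x_k,\xi))$ under $\mathrm P_k$ converges weakly to that of $(\xi,z(x,\xi))$ under $\mathrm P$.*

*Proof* The laws of $(\xi,\chi(\xi),\Gamma(x_k,\xi))$ under $\mathrm P_k$ are tight. Take any subsequence. By the theorems of Prokhorov and Skorokhod, along a further subsequence there are random scenarios $\xi_k\sim\mathrm P_k$ on one probability space such that, almost surely,

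$$
\xi_k\to\xi,\qquad\chi(\xi_k)\text{ has a finite limit},\qquad\Gamma(x_k,\xi_k)\to0.
$$

By (Q1), $\xi\sim\mathrm P$. Lemma 2.3 gives $\Gamma(x,\xi)=0$ and $z(x_k,\xi_k)\to z(x,\xi)$ almost surely. The initial subsequence was arbitrary, so the result follows. ∎

Under (R), the choice $v=0$ gives $z^0(\xi)\in Z(\xi)$ with $|z^0(\xi)|\le C$. Hence $c(x^0,\cdot)\le C$, and all values $V(\varepsilon,\mathrm Q)$ are uniformly bounded. The next lemma gives bounds at optimal designs that do not deteriorate as $\varepsilon\to0$.

**Lemma A.2** *Assume* (R), *and let $x$ be optimal for $V(\varepsilon,\mathrm Q)$ with $0<\varepsilon\le\varepsilon_0$. Put $z=z(x,\xi)$, $\sigma_i=z_i/x_i$ and $q=1+|\sigma|$. Then*

$$
\int q^2\,d\mathrm Q\le C,\qquad|z|^2+\|z\|_x^2\le Cq .
$$

*Proof* Put $M_i=\int d_iz_i^2\,d\mathrm Q$. By (1.1), $\sum_iM_i/x_i\le C$. The designs $x+s(x^0-x)$, $0\le s\le1$, are admissible. Keeping the forces fixed gives an upper bound for their compliance that is exact at $s=0$. Thus

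$$
s\mapsto\sum_i\frac{M_i}{x_i+s(\varepsilon_0-x_i)}
$$

is minimal at $s=0$. Differentiation yields $\varepsilon_0\sum_iM_i/x_i^2\le\sum_iM_i/x_i\le C$, which is the first assertion.

By (2.1), $\mathscr E(x,z,\xi)\le\pi\cdot z\le\pi\cdot z^0(\xi)\le Cq$. The second assertion follows from (1.1). ∎

### A.2 Discretization of $(\mathscr P_1)$

*Proof (of Theorem 3.1)* The function $\mathscr E$ is jointly convex in $(x,z)$, so $c$ is convex in $x$. Mixing an optimal design for $V(0,\mathrm Q)$ with $x^0$, in the proportion $\varepsilon/\varepsilon_0$, gives

$$
0\le V(\varepsilon,\mathrm Q)-V(0,\mathrm Q)\le C\varepsilon.\tag{A.1}
$$

Let $\varepsilon>0$, and take $x,z,\sigma,q$ as in Lemma A.2. For $0<t\le1/2$ put $y=(1-t)x+tx^0\in\mathscr D$. Then

$$
y_i\ge t\varepsilon_0,\qquad1/y_i\le(1+2t)/x_i,\qquad|z_i|/y_i\le2|\sigma_i|.
$$

For two scenarios $\xi,\xi'$, put $h=|\xi-\xi'|$ and $e=|f-f'|+|A-A'|\,|z|$. By (R), there is $v\in Z(\xi')$ with $|v-z|\le\eta e$. Expanding the energy around $z$, and then using Lemma A.2, we obtain

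$$
c(y,\xi')\le\mathscr E(y,z,\xi')+Cqe+C\frac{e^2}{t}\le c(x,\xi)+Cq(t+h+e)+C\frac{e^2}{t}.\tag{A.2}
$$

Let $(\xi,\xi')$ be an optimal coupling for $\mathcal W=\mathcal W_4(\mathrm Q,\mathrm Q')$, which we may assume positive. Lemma A.2 bounds $q$ in $L_2$ and $z$ in $L_4$. Hölder's inequality therefore gives $\|h\|_{L_2}+\|e\|_{L_2}\le C\mathcal W$. For fixed geometry we have $e\le h$, and the same bound holds for an optimal coupling with $\mathcal W=\mathcal W_2(\mathrm Q,\mathrm Q')$.

Integrating (A.2) and using (A.1),

$$
V(0,\mathrm Q')\le V(0,\mathrm Q)+C(\varepsilon+t+\mathcal W+\mathcal W^2/t).
$$

Let $\varepsilon\to0$ and take $t=\min\{\mathcal W,1/2\}$. Since $\mathcal W\le\operatorname{diam}\Xi$, we get $V(0,\mathrm Q')\le V(0,\mathrm Q)+C\mathcal W$. Interchanging the measures and applying (A.1) once more proves the estimate.

Finally, let optimal designs $x_k$ converge to $x\in\mathscr D$ along a subsequence. The function $c$ is l.s.c. and bounded below. Skorokhod's theorem and Fatou's lemma give

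$$
\int c(x,\cdot)\,d\mathrm P\le\liminf_k\int c(x_k,\cdot)\,d\mathrm P_k=V(0,\mathrm P).\qquad∎
$$

### A.3 Discretization of $(\mathscr P_2)$

*Proof (of Theorem 3.2)* Let $x^*$ solve $(\mathscr P_2)$. By Lemma 2.3, the set $\{\xi\mid\chi(\xi)\le M,\ \Gamma(x^*,\xi)=0\}$ is closed. It has full measure for the restriction of $\mathrm P$ to $\{\chi\le M\}$, and so contains the support of that restriction. Hence $x^*$ is safe at every point of $S$.

For $t\in[\varepsilon_k,t_0]$, the design $y_i=\max\{x_i^*,t\}$ is admissible in the $k$th problem, and $w(y)\le w^*+Ct$. In case (a), apply Lemma 2.4 and take the infimum over $\xi\in S$. This gives $\Gamma(y,\cdot)\le C\Delta_t$. Since $t\le\Delta_t$, minimizing over $t$ yields

$$
W(\varepsilon_k,\mu_k,\mathrm P_k)\le w^*+C(1+\mu_k)r_k .
$$

In case (b), take $t=\varepsilon_k$ and $\xi'=\xi$ in Lemma 2.4. The same inequality follows, with $\int\min\{1,\varepsilon_k\chi^2\}\,d\mathrm P_k$ in place of $r_k$. Both quantities are at least $\varepsilon_k$, so $\varepsilon_k\to0$.

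In either case optimal designs $x_k$ exist, and $\limsup_kW(\varepsilon_k,\mu_k,\mathrm P_k)\le w^*$. As $\mu_k\to\infty$, we have $\int\Gamma(x_k,\cdot)\,d\mathrm P_k\to0$. If $x_k\to x$ along a subsequence, Lemma A.1 shows that $x$ is feasible in $(\mathscr P_2)$ and that the laws of the forces converge. Along that subsequence,

$$
w^*\le w(x)=\lim_kw(x_k)\le\liminf_kW(\varepsilon_k,\mu_k,\mathrm P_k)\le w^* .
$$

Thus $x$ is optimal. By compactness of $X$, the whole sequence of optimal values converges to $w^*$. ∎

*Proof (of Corollary 3.3)* In case (i), $\chi$ is constant, $S=\operatorname{supp}\mathrm P$, and (R) follows from Lemma 2.1(a). For large $k$ we may take $t=\varepsilon_k+\delta_k$. This gives $r_k\le\chi^2t+\delta_k^2/t\le C(\varepsilon_k+\delta_k)$, so Theorem 3.2(a) applies.

In case (ii), with probability one all sample points lie in $S$ and the empirical measures converge weakly to $\mathrm P$. By the strong law of large numbers, $\int\chi^{2\beta}\,d\mathrm P_k$ is almost surely bounded. Markov's inequality then gives (Q2), and

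$$
\mu_k\int\min\{1,\varepsilon_k\chi^2\}\,d\mathrm P_k\le\mu_k\varepsilon_k^\beta\int\chi^{2\beta}\,d\mathrm P_k\to0 .
$$

So Theorem 3.2(b) applies. ∎
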